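# Pairwise Distribution Learning by a Single Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pairwise conditional oracle answers a request for two labels with a draw from an unknown distribution conditioned on those labels. Dewasurendra (2026) proved that learning a distribution on $n$ labels from this oracle, to total variation $\varepsilon$ with failure probability $\delta$, takes

$$\Theta\left(\frac{n\log(1/\delta)}{\varepsilon^2}\right)$$

queries. We give a short elementary proof of the full theorem.

The learner lets the current winner face a random challenger and reports how often each label wins. Under a natural coupling, this process forgets its past once every $n$ steps on average. Before that happens, a fixed label is called as challenger only once on average. This count replaces the spectral and electrical analysis in the original proof. The same coupling removes the burn-in, the restarts, and the geometric median. It also gives the upper bound for menus of size at most $k$ that was left open in that work.

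## 1 Introduction

Consider a distribution $p$ on $[n]$ that can be observed only through comparisons. A learner names labels $i$ and $j$, and the oracle declares $i$ the winner with probability $p_i/(p_i+p_j)$. This is the comparison model of Bradley and Terry (1952), known in distribution testing as PCOND (Canonne et al., 2015).

Kleinberg et al. (2026) determined the cost of learning $p$ in this model up to logarithmic factors. Dewasurendra (2026) then found its exact order. We reprove that result with explicit constants.

**Theorem 1** (Minimax pairwise learning; Dewasurendra, 2026)**.** *For $n\ge4$, $0<\varepsilon\le1/16$, and $0<\delta\le1/8$,*

$$\frac1{128}\,\frac{n\log(1/\delta)}{\varepsilon^2}\le q_{\rm pair}(n,\varepsilon,\delta)\le 19\,\frac{n\log(1/\delta)}{\varepsilon^2}.$$

*A polynomial-time adaptive learner achieves the upper bound for every target, including targets with zero masses.*

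**Why counting is enough.** The difficult step is to show that $T$ successive winners have an empirical law within $O(\sqrt{n/T})$ of $p$, although the chain of winners can take order $n$ steps to mix. The variance of one label's frequency is controlled by the time the chain spends at that label before forgetting its past. A label that has lost can return only as a challenger, and this happens once in $n$ steps on average. The slow mixing and the rarity of returns cancel. What remains is the length of a single winning streak, which is easy to bound.

**Contributions.**

1. We prove the occupation-risk bound by coupling and counting. No eigenvalue, Laplacian, or matrix inverse appears.
2. We show that the histogram of one trajectory is already optimal at high confidence.
3. As a by-product, we obtain the optimal upper bound for bounded menus.

Table 1 compares the two upper-bound proofs. The original lower bound was already short, and we keep its hard family. All proofs appear in full in the main text. The only outside result they use is the Azuma–Hoeffding inequality.

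Table 1: Ingredients of the upper bound.

| Step | Dewasurendra (2026) | This paper |
|---|---|---|
| Coordinate variance | Positive spectrum, Laplacian comparison, Helmert diagonalization | Coupling and one count |
| Sum over labels | Three separate profile sums | One tail sum |
| Arbitrary start | Burn-in | The same coupling |
| High confidence | Restarts and a geometric median | The same coupling, with Azuma–Hoeffding |

## 2 Model and Algorithm

Write $p(M)=\sum_{j\in M}p_j$ and $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$. Logarithms are natural. Querying a pair $M$ yields an independent draw from $p(\cdot\mid M)$. When $p(M)=0$, the oracle uses an arbitrary fixed convention. Learners may be randomized and adaptive. The quantity $q_{\rm pair}(n,\varepsilon,\delta)$ is the smallest query budget with which some learner achieves $\mathbb P_p\{d_{\rm TV}(\widehat p,p)>\varepsilon\}\le\delta$ for every $p$.

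> **Algorithm 1** Winner histogram
>
> Set $T=n\lceil18\log(1/\delta)/\varepsilon^2\rceil$ and $X_0=1$.
>
> For $t=1,\dots,T$:
> - Draw a challenger $J_t$ uniformly from $[n]$ and query $\{X_{t-1},J_t\}$.
> - Set $X_t=J_t$ if the response is $J_t$, and $X_t=X_{t-1}$ otherwise.
>
> Return the empirical law $\widehat p_T$ of $X_1,\dots,X_T$.

If $J_t=X_{t-1}$, that label is taken as the response and no query is spent. Each step needs one uniform draw, at most one query, and one counter update.

Let $P$ be the transition matrix of this *winner chain*. For $i\ne j$,

$$p_iP(i,j)=\frac{p_ip_j}{n(p_i+p_j)}=p_jP(j,i),$$

with $0/0$ read as $0$. Hence $p$ is stationary.

### 2.1 What the coupling provides

For the analysis, we realize the oracle as follows. At step $t$, it draws a hidden sample $Y_t\sim p$. If $Y_t$ lies in the queried set $M$, it returns $Y_t$. Otherwise it uses independent randomness $U_t$ to generate an ordinary response to $M$. This gives the correct response law. When $p(M)>0$, both branches produce $p(\cdot\mid M)$. When $p(M)=0$, only the second branch occurs.

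A run is now determined by its initial state and the i.i.d. *inputs* $(J_t,Y_t,U_t)$, whose three components are independent. Call step $t$ a *reset* if $Y_t=J_t$. At a reset the challenger wins, whatever the current state. Resets occur independently with probability $\sum_jp_j/n=1/n$. Thus the first reset time $\tau\ge1$ satisfies

$$\mathbb E\tau=n,\quad\text{and any two runs with the same inputs agree at all times }t\ge\tau. \tag{1}$$

## 3 Counting Challenges Bounds the Risk

We begin with a chain started from $p$.

**Theorem 2** (Stationary occupation risk)**.** *For every $p$ and $T\ge1$, the empirical law $\widehat p^{\,*}_T$ of a stationary run $X^*_1,\dots,X^*_T$ satisfies*

$$\mathbb E\,d_{\rm TV}(\widehat p^{\,*}_T,p)\le\sqrt{8n/T}.$$

Relabel so that $p_1\ge\dots\ge p_n$, and put $S_i=\sum_{j\ge i}p_j$, with $S_{n+1}=0$. The proof rests on the following count.

**Lemma 3** (Visits before a reset)**.** *If $p_i>0$ and the run starts at $X_0=i$, then*

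$$g_i:=\sum_{t\ge0}\mathbb P\{X_t=i,\ \tau>t\}\le\frac{4np_i}{S_i}.$$

*Proof.* Call step $t$ a *handover* if the challenger wins, that is, if $X_t=J_t$. This includes the case $J_t=X_{t-1}$. The state changes only at handovers. From state $i$, a handover has probability

$$\ell_i=\frac1n\sum_{j=1}^n\frac{p_j}{p(\{i,j\})}\ge\frac1n\sum_{j\ge i}\frac{p_j}{2p_i}=\frac{S_i}{2np_i}. \tag{2}$$

Among steps $1,\dots,\tau$, let $D$ count the handovers from state $i$, and let $K$ count the steps at which $i$ is the challenger. Then

$$D\le1+K. \tag{3}$$

Indeed, let $s<t$ be consecutive handovers from $i$. Since $X_{t-1}=i$, the last handover among steps $s,\dots,t-1$ had challenger $i$. These intervals of steps are disjoint, which proves (3).

The state $X_{t-1}$ and the event $\{\tau\ge t\}$ depend only on inputs before step $t$. Therefore

$$\mathbb ED=\ell_i\sum_{t\ge1}\mathbb P\{X_{t-1}=i,\ \tau\ge t\}=\ell_ig_i,\qquad \mathbb EK=\frac1n\sum_{t\ge1}\mathbb P\{\tau\ge t\}=1.$$

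So $g_i\le2/\ell_i$, and (2) completes the proof. □

*Proof of Theorem 2.* A stationary run never visits a label of mass zero, so fix $i$ with $p_i>0$. Drive a run $X$ started at $i$ and the stationary run $X^*$ with the same inputs. By (1), for every $t\ge0$,

$$P^t(i,i)-p_i=\mathbb P\{X_t=i\}-\mathbb P\{X^*_t=i\}\le\mathbb P\{X_t=i,\ \tau>t\}.$$

Expand the variance into covariances. Each lag occurs at most $2T$ times, so this inequality and Lemma 3 give

$$\operatorname{Var}\widehat p^{\,*}_T(i)=\frac{p_i}{T^2}\sum_{s,t=1}^T\bigl(P^{|s-t|}(i,i)-p_i\bigr)\le\frac{2p_ig_i}{T}\le\frac{8n}{T}\,\frac{p_i^2}{S_i}.$$

The estimate $\widehat p^{\,*}_T(i)$ is unbiased, and $p_i/\sqrt{S_i}\le\int_{S_{i+1}}^{S_i}x^{-1/2}\,dx$. Consequently,

$$\mathbb E\,d_{\rm TV}(\widehat p^{\,*}_T,p)\le\frac12\sum_{i:\,p_i>0}\sqrt{\operatorname{Var}\widehat p^{\,*}_T(i)}\le\frac12\sqrt{\frac{8n}T}\int_0^1\frac{dx}{\sqrt x}=\sqrt{\frac{8n}T}.\qquad\square$$

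## 4 The Same Trajectory Gives High Confidence

We use the Azuma–Hoeffding inequality in the following form (McDiarmid, 1989). Let $Z_0,\dots,Z_m$ be a martingale such that, given the past, each increment lies in an interval of length $c$. Then, for $u>0$,

$$\mathbb P\{Z_m-Z_0>u\}\le\exp\left(-\frac{2u^2}{mc^2}\right). \tag{4}$$

**Theorem 4** (One trajectory, any start)**.** *Let $T$ be a positive multiple of $n$. From any fixed initial state, with probability at least $1-\delta$,*

$$d_{\rm TV}(\widehat p_T,p)\le4\sqrt{\frac nT}+\sqrt{\frac{2n\log(1/\delta)}T}. \tag{5}$$

*Proof.* Put $F=d_{\rm TV}(\widehat p_T,p)$. Altering one state of the trajectory moves $F$ by at most $1/T$. By (1), the run differs from a stationary run with the same inputs in at most $n$ positions on average. Theorem 2 therefore gives

$$\mathbb EF\le\sqrt{8n/T}+n/T\le4\sqrt{n/T}.$$

Split the inputs into $m=T/n$ consecutive blocks of length $n$. Let $Z_r$ be the conditional expectation of $F$ given the first $r$ blocks, so that $Z_0=\mathbb EF$ and $Z_m=F$.

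Fix the first $r-1$ blocks and take any two values of block $r$. Continue both runs with the same random later inputs. The runs can differ only within block $r$ and during the wait for the first reset after that block. By (1), this is at most $2n$ positions on average. The two values of $Z_r$ thus differ by at most $c=2n/T$. Now (4) yields

$$\mathbb P\{F>\mathbb EF+u\}\le e^{-u^2T/(2n)}.$$

Take $u=\sqrt{2n\log(1/\delta)/T}$. □

For $\delta\le1/8$ we have $\log(1/\delta)\ge2$, so the right side of (5) is at most $3\sqrt{2n\log(1/\delta)/T}$. The value of $T$ in Algorithm 1 makes this at most $\varepsilon$ and satisfies $T\le19n\log(1/\delta)/\varepsilon^2$. This proves the upper bound in Theorem 1.

## 5 A Second Moment Gives the Lower Bound

Following Dewasurendra (2026), we vary the mass of one heavy label. Let

$$p\propto(\alpha,1,\dots,1),\qquad p'\propto(\beta,1,\dots,1),\qquad\alpha=n-1,\quad\beta=\frac{\alpha}{1-8\varepsilon}.$$

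Then $p_1=1/2$ and $p'_1=1/(2-8\varepsilon)>1/2+2\varepsilon$, so $d_{\rm TV}(p,p')>2\varepsilon$.

Consider the likelihood ratio of $p'$ to $p$ for one response. It equals $1$ unless the pair contains label $1$. In that case the other label wins with probability $r=1/(1+\alpha)$ under $p$ and $r'=1/(1+\beta)$ under $p'$. The second moment of the ratio under $p$ is then

$$1+\frac{(r-r')^2}{r(1-r)}=1+\frac{(\beta-\alpha)^2}{\alpha(1+\beta)^2}\le1+\frac{(1-\alpha/\beta)^2}{\alpha}=1+\kappa,\qquad\kappa:=\frac{64\varepsilon^2}{n-1}.$$

Take a learner that meets the $(\varepsilon,\delta)$ guarantee with $Q$ queries. Let $\Lambda_t$ be the likelihood ratio of its random seed and first $t$ responses, so $\Lambda_0=1$. The seed and past responses determine the next pair. Conditioning on them gives $\mathbb E_p\Lambda_t^2\le(1+\kappa)\,\mathbb E_p\Lambda_{t-1}^2$, and hence $\mathbb E_p\Lambda_Q^2\le e^{\kappa Q}$.

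The event $A=\{d_{\rm TV}(\widehat p,p')\le\varepsilon\}$ has probability at least $1-\delta$ under $p'$ and at most $\delta$ under $p$. By Cauchy–Schwarz,

$$(1-\delta)^2\le\bigl(\mathbb E_p[\Lambda_Q\mathbf 1_A]\bigr)^2\le\delta e^{\kappa Q}.$$

Since $\delta\le1/8$, we have $(1-\delta)^2\ge1/2\ge\delta^{1/3}$. Thus $\kappa Q\ge\frac23\log(1/\delta)$. Using $n-1\ge3n/4$, we obtain

$$Q\ge\frac{n\log(1/\delta)}{128\,\varepsilon^2}.$$

The proof of Theorem 1 is complete. □

## 6 Larger Menus Reset Sooner

This section is not needed for Theorem 1. Let $q_{\le k}$ be the query complexity when every nonempty set of at most $k$ labels may be queried. Dewasurendra (2026, Proposition 6) gives a lower bound of order $(n+(n/k)\log(1/\delta))/\varepsilon^2$ and leaves open whether it is attained for intermediate $k$. The argument above shows that it is.

**Proposition 5** (Bounded-menu upper bound)**.** *For $2\le k\le n$ and $n,\varepsilon,\delta$ as in Theorem 1,*

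$$q_{\le k}(n,\varepsilon,\delta)=O\left(\frac{n+(n/k)\log(1/\delta)}{\varepsilon^2}\right).$$

*Proof.* Let $J_t$ be a uniformly random set of $k-1$ challengers from $[n]$. Query $J_t\cup\{X_{t-1}\}$, and move to the response if it lies in $J_t$. Realize the oracle as in Section 2.1. A reset now means $Y_t\in J_t$, and a handover means $X_t\in J_t$. Three facts need checking.

First, from state $i$, each set $M\ni i$ of size $k-1$ or $k$ is queried with probability $\binom n{k-1}^{-1}$. For $i\ne j$ this gives

$$p_iP(i,j)=\binom n{k-1}^{-1}\sum_{\substack{M\ni i,j\\ |M|\in\{k-1,k\}}}\frac{p_ip_j}{p(M)}.$$

The right side is symmetric in $i$ and $j$, so $p$ is stationary.

Second, a reset sends every run to $Y_t$ and has probability $\gamma=(k-1)/n$. A fixed label is a challenger with the same probability $\gamma$. Hence $\mathbb E\tau=1/\gamma$ and $\mathbb EK=1$.

Third, for $p_i>0$ and every $j\in J$, we have $p(J)/p(J\cup\{i\})\ge p_j/(p_i+p_j)$. A uniform element of $J_t$ is uniform on $[n]$. Averaging therefore gives $\ell_i\ge S_i/(2np_i)$, as in (2).

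With these facts, the proofs of Lemma 3 and Theorem 2 give the same bounds as before. Repeat the proof of Theorem 4 with blocks of length $b=\lceil1/\gamma\rceil$, noting that $\mathbb E\tau\le b\le\min\{n,4n/k\}$. For any multiple $T\ge n$ of $b$, with probability at least $1-\delta$,

$$d_{\rm TV}(\widehat p_T,p)\le4\sqrt{n/T}+\sqrt{2b\log(1/\delta)/T}.$$

This is at most $\varepsilon$ once $T\ge(32n+4b\log(1/\delta))/\varepsilon^2$. □

## 7 Related Work and Scope

**Restricted conditional learning.** The closest work is Dewasurendra (2026), which contains the only earlier proof of Theorem 1 known to us. Theorem 2 appears there with a larger constant, for the chain without self-challenges. We take four ideas from that paper: keeping a whole trajectory, the minorization that underlies our resets, the inequality $\sum_ip_i/\sqrt{S_i}\le2$, and the heavy-label family. Kleinberg et al. (2026) had already used winner chains for this learning problem. The new step is Lemma 3, which makes the comparison graph and its eigensystem unnecessary.

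**Coupling and regeneration.** The winner chain is an independence sampler with the acceptance rule of Barker (1965). Resets are a concrete form of Doeblin's classical coupling. For independence samplers, such couplings and minorizations appear in Liu (1996) and Mengersen and Tweedie (1996). Using regeneration to study the variance of Markov chain averages is also standard (Mykland et al., 1995). The chain in Section 6 is a variant of iterated sampling importance resampling, whose uniform ergodicity was quantified by Andrieu et al. (2018).

**Concentration and testing.** The blocking argument in Section 4 follows Paulin (2015), who builds on Marton's couplings. Paulin proves that the empirical total-variation error of a uniformly ergodic chain concentrates about its mean. We included the short argument for our case. The second-moment step in Section 5 is the usual $\chi^2$ form of the two-point method (Tsybakov, 2009).

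**Limits.** The proof needs uniformly random challengers, so it does not address general restricted families of menus. The constants have not been optimized.

## 8 Conclusion

In the winner chain, resets and challenges by a fixed label occur at the same rate. A label therefore has at most two winning streaks on average before the chain forgets its past, which gives the $\sqrt{n/T}$ risk. The wait between resets sets the price of confidence. It is of order $n$ for pairs and $n/k$ for menus of size $k$.

## References

Andrieu, C., Lee, A., and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2):842–872.

Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*, 18(2):119–133.

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39(3/4):324–345.

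Canonne, C. L., Ron, D., and Servedio, R. A. (2015). Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 44(3):540–616.

Dewasurendra, P. (2026). The confidence cost of pairwise distribution learning. Manuscript.

Kleinberg, J., Saberi, A., Tan, X., and Velegkas, G. (2026). Learning distributions from multiple data providers. *arXiv preprint arXiv:2607.24732*.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 6(2):113–119.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, pages 148–188. Cambridge University Press.

Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *The Annals of Statistics*, 24(1):101–121.

Mykland, P., Tierney, L., and Yu, B. (1995). Regeneration in Markov chain samplers. *Journal of the American Statistical Association*, 90(429):233–241.

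Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20(79):1–32. arXiv:1212.2015.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
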